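# Counting signs: a short proof of the uniqueness theorem for k-centra in strictly convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-centrum of a finite subset $A$ of a normed space is a point that minimizes the average of the $k$ largest distances to $A$. Papini and Puerto [J. Math. Anal. Appl. 291 (2004) 477] proved that, in a strictly convex Banach space, two distinct $k$-centra can exist only if $k$ is even and the line through them contains $k$ points of $A$. We give a simpler proof, which needs no facts about medians. One vector identity yields both the collinearity and the parity, and also shows that the $k$ points split evenly between the two sides of the segment joining the $k$-centra.

## 1. Introduction

Throughout, $X$ is a real normed space, not necessarily complete, $A\subset X$ is a set of $n$ points, and $1\leqslant k\leqslant n$. (A complex space is regarded as a real one.) For $x\in X$, list the distances from $x$ to the points of $A$ as $d_1(x)\geqslant\cdots\geqslant d_n(x)$, and put

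$$r_k(A,x)=\frac1k\sum_{i=1}^k d_i(x),\qquad r_k(A)=\inf_{x\in X}r_k(A,x).$$

The points where the infimum is attained are the *$k$-centra* of $A$. For $k=1$ they are the Chebyshev centers, and for $k=n$ the medians.

The notion comes from Slater's work on graphs [4]. For compact subsets of Euclidean space, Zalgaller [5] obtained uniqueness for odd $k$ and related the case $k=2$ to the smallest enclosing ball. Papini and Puerto [3] extended both results to finite subsets of Banach spaces. We take as their main result the uniqueness theorem for strictly convex spaces, [3, Theorem 3.1].

Their proof has two stages. First, equality in the triangle inequality at the midpoint of two $k$-centra forces $k$ points onto a line. Then the description of the medians of a collinear set is invoked, for odd and for even $k$. Even for medians, the treatment in [1] handles collinear sets (Corollaries 3.19 and 3.20) separately from the others (Theorem 3.22, by norming functionals).

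Here we show that the second stage is unnecessary. The midpoint argument is taken from [3], and is standard for medians (see, e.g., [2, Proposition 2.3]). The observation added here is that its equalities already exhibit $0$ as a sum of $k$ terms $\pm\|x-y\|$, where $x$ and $y$ are the two $k$-centra. Counting signs is itself an old idea: it is the usual reason why an odd number of reals has only one median. We also shorten the proof of the companion result $r_1(A)=r_2(A)$, which is [3, Theorem 3.2].

## 2. Preliminary results

We need only two standard reformulations of the definitions.

**Remark 2.1.** Among all sums of $k$ of the distances, the sum of the $k$ largest is the greatest:

$$k\,r_k(A,x)=\max_{B\subset A,\ \#B=k}\ \sum_{a\in B}\|x-a\|. \tag{1}$$

**Remark 2.2.** The space $X$ is *strictly convex* if its unit sphere contains no nondegenerate segment. In such a space, for $u,v$ not both zero,

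$$\|u+v\|=\|u\|+\|v\|\quad\Longrightarrow\quad u=\|u\|e,\ \ v=\|v\|e\ \text{ for some unit vector } e. \tag{2}$$

This is clear if $u=0$ or $v=0$. Otherwise the unit vector $(u+v)/(\|u\|+\|v\|)$ is a convex combination, with positive weights, of $u/\|u\|$ and $v/\|v\|$. By convexity the norm then equals $1$ on the whole segment joining these two vectors, so they coincide.

## 3. General results on k-centra

The following statement is [3, Theorem 3.1].

**Theorem 3.1.** *Let $X$ be strictly convex. If $A$ has two distinct $k$-centra $x$ and $y$, then $k$ is even and at least $k$ points of $A$ lie on the line through $x$ and $y$. In particular, for odd $k$ there is at most one $k$-centrum.*

**Proof.** Let $B$ consist of $k$ points of $A$ farthest from $m=(x+y)/2$, with ties broken arbitrarily. Write $R=k\,r_k(A)$, $p_a=\|x-a\|$ and $q_a=\|y-a\|$. By (1), and since $R\leqslant k\,r_k(A,m)$,

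$$\sum_{a\in B}p_a\leqslant R,\qquad \sum_{a\in B}q_a\leqslant R,\qquad 2R\leqslant\sum_{a\in B}\|(x-a)+(y-a)\|\leqslant\sum_{a\in B}(p_a+q_a). \tag{3}$$

Hence equality holds throughout, and term by term in the last inequality. By (2), for each $a\in B$ there is a unit vector $e_a$ with $x-a=p_ae_a$ and $y-a=q_ae_a$. Subtracting,

$$x-y=(p_a-q_a)\,e_a. \tag{4}$$

Thus $e_a$ is parallel to $x-y\neq0$, so $a=x-p_ae_a$ lies on the line through $x$ and $y$. Taking norms in (4) gives $p_a-q_a=\pm\|x-y\|$. These $k$ numbers add up to $R-R=0$, so $k$ is even. □

**Remark 3.1.** The proof also locates the points of $B$, since each sign occurs exactly $k/2$ times. Put $e=(x-y)/\|x-y\|$. The plus sign gives $a=y-q_ae$, and the minus sign gives $a=x+p_ae$. So half of $B$ lies at or beyond $y$, and the other half at or beyond $x$.

**Remark 3.2.** Besides the equality argument, the proof in [3] uses three things:

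1. the convexity of the set of $k$-centra, derived from [3, Proposition 2.2];
2. the passage from $k$-centra of $A$ to medians of $B$;
3. the description of the medians of a collinear set, in the odd and in the even case.

The second is implicit in [3] and requires an argument, because a $k$-centrum need not be a median of its $k$ farthest points (consider $k=1<n$). The proof above appeals to none of the three. It also covers the cases $x\in B$ and $y\in B$ without separate discussion.

The next result holds in every normed space. As in [3], we move a point towards a farthest element of $A$. Choosing the length of the step explicitly removes the argument by contradiction.

**Theorem 3.2.** *If $n\geqslant2$, then $r_1(A)=r_2(A)$.*

**Proof.** Fix $x\in X$, write $d_i=d_i(x)$, and choose $a\in A$ with $\|x-a\|=d_1$. Let $z$ be the point of the segment $[x,a]$ at distance $t=(d_1-d_2)/2$ from $x$. Then $\|z-a\|=d_1-t$, and $\|z-b\|\leqslant d_2+t$ for every other $b\in A$. Both numbers equal $r_2(A,x)$, so

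$$r_1(A)\leqslant r_1(A,z)=r_2(A,x)\leqslant r_1(A,x).$$

Take the infimum over $x$. □

## 4. Concluding remarks

The proof of Theorem 3.1 uses only that the function being minimized is a maximum of sums of $k$ distances, and that the midpoint of two admissible points is admissible. It therefore applies to compact sets and under convex constraints.

**Proposition 4.1.** *Let $X$ be strictly convex, let $k$ be odd, and let $F\subset X$ be a compact set with at least $k$ points. Then*

$$f(x)=\sup\Big\{\sum_{i=1}^k\|x-a_i\|:\ a_1,\dots,a_k\in F\text{ distinct}\Big\}$$

*has at most one minimizer on any convex set $C\subset X$.*

**Proof.** Let $T$ be the closure in $F^k$ of the set of $k$-tuples with distinct entries. By continuity and compactness, $f(x)$ is the maximum of $\sum_i\|x-a_i\|$ over $T$. Suppose that $x\neq y$ both minimize $f$ on $C$, with value $R$, and choose a tuple in $T$ that attains $f((x+y)/2)$. Since $(x+y)/2\in C$, the inequalities (3) hold with the sums taken over the $k$ entries of this tuple. The argument following (3) does not require the entries to be distinct. It shows that $k$ is even, a contradiction. □

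For Euclidean $X$ and $C=X$, this is the uniqueness statement of [5]. We quote the results of [5] from its abstract, and make no comparison with the Euclidean proofs given there.

Finally, strict convexity is necessary in Theorem 3.1 for every $k$. The example below is similar to the one used for medians in [1, Theorem 3.22].

**Proposition 4.2.** *If $X$ is not strictly convex, then for every $k\geqslant1$ there is a set $A$ of $2k+2$ points with two distinct $k$-centra such that the line through them misses $A$.*

**Proof.** The unit sphere contains a segment, so there are linearly independent $u,v$ with $\|u+tv\|=1$ for $|t|\leqslant1$. Let

$$A=\{\pm u+(i/k)v:\ i=0,\dots,k\}.$$

This set consists of $k+1$ pairs, and the two points of each pair are at distance $2$. Hence $r_k(A,x)\geqslant r_{2k+2}(A,x)\geqslant1$ for every $x$. Both $0$ and $v$ are at distance $1$ from every point of $A$, so they are $k$-centra. The line $\mathbb Rv$ contains no point of $A$. □

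## References

[1] H. Martini, K.J. Swanepoel, G. Weiss, The Fermat–Torricelli problem in normed planes and spaces, J. Optim. Theory Appl. 115 (2002) 283–314. Statements are numbered as in arXiv:0707.2592.

[2] N.M. Nam, The Fermat–Torricelli problem in the light of convex analysis, arXiv:1302.5244 (another version is joint with B. Mordukhovich).

[3] P.L. Papini, J. Puerto, Averaging the $k$ largest distances among $n$: $k$-centra in Banach spaces, J. Math. Anal. Appl. 291 (2004) 477–487, doi:10.1016/j.jmaa.2003.11.011.

[4] P. Slater, Centers to centroids in graphs, J. Graph Theory 2 (1978) 209–222.

[5] V.A. Zalgaller, Distances to the two and three furthest points, Mat. Zametki 59 (1996) 703–708; English translation: Math. Notes 59 (1996) 507–510.
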